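# The minimax rate of seriation under distance equivalence alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a hidden ordering from a noisy permuted Robinson matrix. [Issartel et al., 2024] reach the maximum error $\sqrt{\log(n)/n}$ under two conditions: the $\ell_2$ distances between rows are equivalent to distances in the ordering, and the rows are separated in an $\ell_1$ sense. We show that the second condition cannot be removed, and we determine the cost of removing it. Fix the noise level and the two equivalence constants, with a small lower constant and a large ratio. Under the first condition alone, the minimax maximum error is then $n^{-5/11}$, up to logarithmic factors. We also obtain the rate of every $\ell_p$ position loss, which has transitions at $p=6$ and $p=19$. The lower bounds hold even when the matrix is known, and one randomized polynomial-time estimator matches all of them up to logarithmic factors.

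## 1 Introduction

Seriation asks for an ordering of $n$ objects in which similar objects are close. Guarantees on the estimated positions require that distant objects have different similarity profiles. Under Gaussian noise, it is natural to measure this difference in Euclidean norm. This paper determines what can be achieved when nothing else is assumed of the Robinson matrix.

### 1.1 Seriation problem

**Model.** A symmetric matrix $F\in[0,1]^{n\times n}$ is Robinson if $F_{ik}\le F_{ij}\wedge F_{jk}$ for all $i\le j\le k$. For an unknown permutation $\pi$ of $[n]$, we observe

$$A_{ij}=A_{ji}=F_{\pi_i\pi_j}+\sigma E_{ij},\qquad i<j .$$

The $E_{ij}$ are independent, centered and sub-Gaussian, with variance proxies at most 1. The diagonal of $F$ is unobserved, rather than set to zero. We write $F_i$ for the $i$-th row, and $\|u\|^2=n^{-1}\sum_l u_l^2$.

**Assumption 1.1** (Distance equivalence). *Let $\mathcal R[\alpha,\beta]$ be the set of Robinson matrices such that*

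$$\alpha\frac{|i-j|}{n}\le\|F_i-F_j\|\le\beta\frac{|i-j|}{n}\qquad\text{for all } i,j .$$

Up to constants, this is the Local Distance Equivalence of [Issartel et al., 2024, Assumption 4.1] with $\omega=0$. Their version is local, with a radius $r$. Its upper bound extends to all pairs by the triangle inequality, and its lower bound extends with the constant $\alpha\wedge r$.

**Objective.** For $1\le p\le\infty$, we consider the loss

$$L_p(\hat\pi,\pi)=\min_{\pi'\in\{\pi,\;n+1-\pi\}}\Big(\frac1n\sum_{i=1}^n\Big|\frac{\hat\pi_i-\pi_i'}{n}\Big|^p\Big)^{1/p}.$$

The case $p=\infty$ is the maximum error $L_{\max}$.

### 1.2 Main Contribution

Theorem 4.1 of [Issartel et al., 2024] gives the rate $\sqrt{\log(n)/n}$ for $L_{\max}$. Besides Assumption 1.1, it requires Separated Cumulative Similarities (their Assumption 4.2), an $\ell_1$ lower bound on row differences. Without that condition, their results place the minimax rate between $\sqrt{\log(n)/n}$ and $(\log(n)/n)^{1/4}$; see their Theorem 2.2 and Propositions C.5, C.6 and C.9.

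One might expect the lower end to be correct. Indeed, if $F$ and all other positions were known, least squares would locate any one object at that rate. We prove that neither end is correct. Define

$$\rho(p)=\begin{cases}\dfrac12 & 1\le p\le 6,\\[2mm] \dfrac6{13}+\dfrac3{13p} & 6\le p\le 19,\\[2mm] \dfrac5{11}+\dfrac4{11p} & 19\le p\le\infty .\end{cases}$$

For fixed $(\alpha,\beta,\sigma)$, we establish two results.

1. If $\alpha$ is small enough and $\beta/\alpha$ is large enough, every estimator has worst-case $L_p$ risk at least of order $n^{-\rho(p)}$ on $\mathcal R[\alpha,\beta]$.
2. A randomized polynomial-time estimator achieves $n^{-\rho(p)}$, up to logarithmic factors, for all $p$ simultaneously.

The obstruction is that uncertainty propagates between objects. Two rows may differ only on a few columns, and these columns cannot be found because their own positions are uncertain. Applying this mechanism once gives the exponent $6/13$, and applying it twice gives $5/11$. The upper bound shows that further iterations do not change the exponent.

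### 1.3 Related literature

The closest works are [Giraud et al., 2021] and [Issartel et al., 2024], which obtain the rate $\sqrt{\log(n)/n}$ under entrywise or $\ell_1$ separation. Faster rates are possible for graphons with sharp boundaries [Janssen and Smith, 2020, Janssen et al., 2026]. Exact recovery for Toeplitz matrices is studied in [Cai and Ma, 2022], and Frobenius-type losses in [Berenfeld et al., 2024, Even et al., 2025]. We are not aware of an earlier lower bound polynomially larger than $n^{-1/2}$ under Assumption 1.1.

Our estimator borrows several ideas.

- Cutting a neighborhood graph around an object is the local bisection of [Issartel et al., 2024].
- Refining an ordering on fresh sets of objects appears in [Janssen and Smith, 2020].
- Averaging over estimated blocks of columns comes from [Mao et al., 2018].
- Learning nonnegative weights by repeated spectral steps comes from [Liu and Moitra, 2020] and [Pilliat et al., 2022, 2023].

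The main new ingredient of the upper bound is Lemma B.6, which quantifies how position errors propagate.

In the lower bound, Lemma A.3 is a variant of the pinning argument of [Montanari, 2008, Raghavendra and Tan, 2012], in the Gaussian form of [Eldan, 2020, El Alaoui and Montanari, 2021].

**Organization.** Section 2 states the results. Sections 3 and 4 describe the hard matrices and the estimator, and Section 5 concludes. The proofs are in the appendices.

**Notation:** The inner product $\langle\cdot,\cdot\rangle$ is associated with $\|\cdot\|$. We write $|\cdot|$ and $u\cdot v$ for the unnormalized Euclidean norm and inner product, $\#S$ for cardinality, and $1_S$ for an indicator vector. The vector $u1_S$ is $u$ restricted to $S$. Throughout, $n$ is larger than a constant depending on $(\alpha,\beta,\sigma)$.

## 2 Results under distance equivalence

### 2.1 Lower bound on the seriation error

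**Theorem 2.1.** *There exist numerical constants $c,c_0,C_0>0$ such that the following holds for $0<\alpha\le c_0$, $\beta\ge C_0\alpha$, $\sigma>0$ and $n\ge C_{\alpha,\sigma}$. For every $p\in[1,\infty]$, there is a matrix $F\in\mathcal R[\alpha,\beta]$ such that, when the $E_{ij}$ are standard Gaussian,*

$$\inf_{\hat\pi}\max_\pi\ \mathbb E_{(F,\pi)}L_p(\hat\pi,\pi)\ \ge\ c\Big(\frac{\sigma^2}{\alpha^2n}\Big)^{\rho(p)} .$$

*The infimum runs over all estimators, including those that know $F$.*

In particular, no algorithm can extend Theorem 4.1 of [Issartel et al., 2024] to the class without their Assumption 4.2.

The same exponents hold for random graphs. Take $\sigma=1$ and keep only $1\{A_{ij}>1/2\}$. These are Bernoulli observations of the matrix $\Phi(F-1/2)$, where $\Phi$ is the Gaussian distribution function. This matrix belongs to $\mathcal R[\alpha/3,\beta]$.

### 2.2 Optimality

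**Theorem 2.2.** *There exist a numerical constant $C$ and a randomized polynomial-time estimator $\hat\pi$, which uses only $A$, such that the following holds. For $0<\alpha\le\beta$, $\sigma>0$, $n\ge C_{\alpha,\beta,\sigma}$, any $F\in\mathcal R[\alpha,\beta]$ and any $\pi$, with probability at least $1-n^{-2}$,*

$$L_p(\hat\pi,\pi)\le(\log n)^C\,n^{-\rho(p)}\qquad\text{for all }p\in[1,\infty].$$

Since $L_p\le1$, the same rate holds in expectation. Hence none of the exponents in Theorem 2.1 can be improved.

## 3 Description of the hard matrices

We build two matrices $F^{(L)}$, with $L=1$ or $L=2$ levels. Let $\kappa$ be a numerical multiple of $\alpha$, and let $\eta>0$ be a small numerical constant. Both are fixed in Appendix A. Define $\varepsilon$ by

$$n\kappa^2\varepsilon^2/\sigma^2=\eta .$$

### 3.1 Ridges

Let $\psi(z)=(-1)\vee z\wedge1$ and $\chi(z)=0\vee(2-|z|)\wedge1$. For $0<h\le a/10$, set $w=h^2/a$ and

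$$g(t,s)=a\,\chi(t/a)\,\chi(s/a)\,\psi(z),\qquad z=\frac{as}{r^2}+\frac{2t}{r},\qquad r=|t|\vee h .$$

For $|t|\le h$, this is a step in $s$ of height $2a$ and width $2w$, which moves with $t$. The step widens as $|t|$ grows, which keeps the columns Lipschitz in $\ell_2$.

### 3.2 Layers

The number $q$ and the parameters of each level are defined by the following table.

| | $\varepsilon$ | level $k$ | $a_k$ | $h_k$ | $w_k$ | $N_k$ | $R_k$ |
|---|---|---|---|---|---|---|---|
| $L=1$ | $q^{13}$ | 1 | $q^{9}$ | $q^{12}$ | $q^{15}$ | $\lfloor q^{-6}\rfloor$ | $\lfloor q^{-6}\rfloor$ |
| $L=2$ | $q^{22}$ | 1 | $q^{18}$ | $q^{21}$ | $q^{24}$ | $\lfloor q^{-15}/80\rfloor$ | $\lfloor q^{-6}\rfloor$ |
| $L=2$ | $q^{22}$ | 2 | $q^{15}$ | $q^{20}$ | $q^{25}$ | $\lfloor q^{-4}/4\rfloor$ | $\lfloor q^{-4}/4\rfloor$ |

With $h_0=\varepsilon$, these parameters satisfy

$$h_k^2w_k=\varepsilon^2h_{k-1},\qquad a_k^4h_k^{-3}\lceil N_k/R_k\rceil\le C,\qquad R_kw_k\le a_k. \tag{1}$$

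Level $k$ has row centers $u_i$ for $1\le i\le N_k$, and column sites $v_j$ for $1\le j\le\lfloor1/(80a_k)\rfloor$.

- At level 1, $u_i=9/32+5a_Li$ and $v_j=5/8+5a_1j$.
- At level 2, $u_i=1/32+5a_2i$, and the sites $v_j$ are the centers of level 1.

The *windows* of level $k$ are the intervals $[u_i-h_k,u_i+h_k]$. With $g$ built from $(a_k,h_k)$, define

$$G_k(x,y)=\sum_{i,j}g(x-u_i,\;v_{ij}-y),\qquad v_{ij}=v_j+(i\bmod R_k)\,w_k .$$

All these ridges have disjoint supports.

Let $\varphi(x)$ be the length of the part of $[0,x]$ outside all windows, and let $\lambda(x)=(\varphi(1/2)-\varphi(x))_+$. Define a symmetric function $f$ by

$$f(x,y)=-8\lambda(x)\big(1+\varphi(y)\big)+\sum_{k\le L}G_k(x,y)\qquad(x\le y),$$

and set $F^{(L)}_{ij}=1/2+\kappa f(i/n,j/n)$. The first term of $f$ is flat across each window, and $f$ vanishes on $[1/2,1]^2$.

The first identity in (1) has a simple meaning. Rows in a window of level $k$ are at squared distance of order $h_k^2$, but they differ only on column strips of width $w_k$. The positions of those columns are uncertain at scale $h_{k-1}$. This dilutes the signal to $h_k^2w_k/h_{k-1}=\varepsilon^2$, which is the noise level.

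## 4 Description of the estimator

In this section and in Appendix B, we use the parameters

$$T=3\lceil\log^3n\rceil,\quad \Lambda=T^2,\quad \varepsilon=\Lambda^2/\sqrt n,\quad K=\lceil\log_2n\rceil .$$

Let $t_*$ be the smallest power of 2 that is at least $\Lambda^{10}\varepsilon$.

We draw uniformly at random $T$ disjoint *groups* of $\lfloor n/T\rfloor$ objects. Each step uses new groups, and an object is *fresh* as long as it belongs to no used group. A *locator* assigns an estimate $\hat x_i\in[0,1]$ of $x_i=\pi_i/n$ to every fresh object $i$. This estimate depends only on the entries among used objects, and on those between $i$ and used objects.

**Algorithm 1** (Multiscale seriation)

1. Build the initial locator $\hat x^0$ of Section 4.2, and set $\tilde x=\hat x^0$.
2. Perform $\lceil\log\log n\rceil+2$ *passes*. In each pass, start from $\hat x=\hat x^0$, refine $\hat x$ at the scales $t=1/16,1/32,\dots,t_*$ as in Section 4.3, and then set $\tilde x=\hat x$.
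3. Lines 1–2 need fewer than $T/3$ groups. Run them on the first third of the groups, and separately on the second third. Reflect the second output if the two outputs differ by more than $1/2$ on an object fresh for both.
4. Give each object its estimate from a run for which it is fresh, and sort these estimates.

### 4.1 Distance estimation

Given columns $N$ and training rows $S$, let $\Pi$ project onto the top $\Lambda^9$ right singular vectors of $A_{S\times N}$. Set

$$\widehat D_{ij}=\|\Pi((A_i-A_j)1_N)\|.$$

### 4.2 Rough estimation of the positions

Take three groups $V,U_1,U$, compute $\widehat D$ with $N=V$ and $S=U_1$, and set $h=\Lambda^{-4}$. Join $j,j'\in U$ when $\widehat D_{jj'}\le h$. Let $\Gamma_i$ be this graph after deleting every $j$ with $\widehat D_{ij}\le\Lambda^2h$.

Choose $e\in U$ to maximize the size of the largest component of $\Gamma_e$. Set $\hat x_i^0=0$ if $\widehat D_{ie}\le\Lambda^{-3/4}$. Otherwise, let $\hat x^0_i$ be the fraction of $U$ in the component of $e$ in $\Gamma_i$.

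### 4.3 Local refinement at scale $t$

Take new groups $V,U_1,\dots,U_{K+1},U$, and set $h=t/\Lambda^4$. For each center $z\in t\mathbb Z\cap[0,1]$, we construct distances and comparisons as follows.

**Near columns.** Compute $\widehat D$ with

$$N=\{l\in V:|\hat x_l-z|\le\Lambda t\},\qquad S=\{j\in U_1:|\hat x_j-z|\le9t\}.$$

**Far columns.** Split $V\setminus N$ into blocks $B$, according to the sign of $\hat x_l-z$ and the dyadic cell of length $t_*$ containing $\tilde x_l$. Let $e_B=\pm1_B/\|1_B\|$, with that sign, and let $Y_j=(\langle e_B,A_j\rangle)_B$.

Start from $\mathcal W_0=\{0\}$. For $s=1,\dots,K+1$, set $r_s=10(K+2-s)$ and form, for each $i\in U_s$, the set

$$S_s(i)=\big\{j\in U_s:\ |\hat x_j-\hat x_i|\le r_st,\ \ |w\cdot(Y_j-Y_i)|\le r_s\varepsilon\ \text{ for all } w\in\mathcal W_{s-1}\big\}.$$

For each such set, compute a full orthonormal basis of principal directions of the centered vectors $(Y_j)_{j\in S_s(i)}$. Obtain $\mathcal W_s$ by adding to $\mathcal W_{s-1}$ the positive and negative parts of all these directions. Thus every $w\in\mathcal W_s$ is nonnegative and has norm at most 1.

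Write $i\prec j$ if $w\cdot(Y_j-Y_i)>3\varepsilon$ for some $w\in\mathcal W_{K+1}$.

**Update.** For a fresh object $i$, use the center $z$ nearest to $\hat x_i$. Suppose that $z\ge1/2$.

1. On $\{j\in U:|\hat x_j-z|\le6t\}$, join $j$ and $j'$ if $\widehat D_{jj'}\le h$ and they are incomparable for $\prec$.
2. Delete $j$ if $i\prec j$. Also delete $j$ if $\widehat D_{ij}\le\Lambda^2h$ and $j\not\prec i$.
3. Call $j\in U$ a *seed* if $\hat x_j<z-3t$. The new estimate is the fraction of $U$ made of seeds and of vertices connected to a seed, clipped to $[\hat x_i-t,\hat x_i+t]$.

For $z<1/2$, use the mirror image of this rule. All steps take polynomial time.

## 5 Discussion

Up to logarithmic factors, distance equivalence alone gives the parametric rate for the losses $L_p$ with $p\le6$. For $p>6$, and in particular for the maximum error, some further condition is needed, such as the cumulative separation of [Issartel et al., 2024].

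Our results leave three points open. The power of the logarithm in Theorem 2.2 is large, and the estimator is not meant for practical use. The lower bound does not cover ratios $\beta/\alpha$ close to 1. Finally, we have not treated parameters $(\alpha,\beta,\sigma)$ that vary with $n$.

## A Proof of Theorem 2.1

Here $c,C$ are numerical constants that do not depend on $\eta$. The symbols $O(\cdot)$ and $o(\cdot)$ may hide a dependence on $\kappa,\sigma,\eta$. We identify the position $i$ with $i/n$. Since $nw_k\to\infty$, every interval of length at least $w_k$ contains a number of positions proportional to its length.

### A.1 The matrices belong to the class

**Lemma A.1.** *On $\{x\le y\}$, the function $f$ is nondecreasing in $x$ and nonincreasing in $y$. Moreover, $|f|\le9$ and, with columns restricted to the grid,*

$$c|x-x'|\le\|f(x,\cdot)-f(x',\cdot)\|\le C|x-x'| .$$

Taking $\kappa=\alpha/c$, we get $F^{(L)}\in\mathcal R[\alpha,\beta]$ for suitable $c_0$ and $C_0$.

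*Proof.* The bound $|f|\le 9$ is immediate.

∘ *Monotonicity.* For $|t|<h$, we have $\partial_tz=2/h$. For $|t|>h$, we have $\partial_tz=-(2/t)(z-2\,\mathrm{sign}\,t)$. Thus $0\le\partial_tz\le6/r$ on $\{|z|<1\}$. Almost everywhere,

$$-1_{a\le|t|\le2a}\le\partial_tg\le1+\frac{6a}r1_{|z|<1},\qquad -1_{a\le|s|\le2a}\le\partial_sg\le1+\frac{a^2}{r^2}1_{|z|<1}. \tag{2}$$

A derivative of a ridge can therefore have the wrong sign only when the corresponding variable lies outside all windows. Ridges lie in $\{x\le3/8\}$, where $\lambda\ge1/8$. At such points, the first term of $f$ has slope at least 1 in the right direction, which compensates.

∘ *Upper bound.* It suffices to bound the norm of the derivative of a row. The first term of $f$ and the constants in (2) contribute at most $C$.

As the first argument of $G_k$, a point meets at most $1/a$ ridges. For each ridge, $\{s:|z|<1\}$ has length $2r^2/a$. Its contribution to the squared norm is thus at most $C(a/r)^2r^2/a=Ca$.

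Now consider the second argument. The condition $|z|<1$ forces $r\ge r_0:=h(1\vee|s|/3w)^{1/2}$. One ridge therefore contributes at most

$$Ca^4r_0^{-3}\le Ca^4h^{-3}(1+|s|/w)^{-3/2}.$$

The distinct points $v_{ij}$ are $w$-separated, and each occurs at most $\lceil N/R\rceil$ times. By (1), the sum over all ridges is at most $C$.

∘ *Lower bound.* First let $x<x'$ lie in one window. On each of its ridges, $z$ increases by $2(x'-x)/h\le4$. The smaller value of $z$ lies in $[-1,0]$ on a column interval of length $w$. On that interval, the rows differ by at least $a(x'-x)/(2h)$. Summing over the ridges gives a squared distance at least $c\,aw(x'-x)^2/h^2=c(x'-x)^2$.

Now let $x<x'$ be arbitrary, and let $J=[x,x']\cap[0,1/2]$. If $|J|<(x'-x)/4$, then $x\ge1/4$. By monotonicity, each column $y\le1/4$ then gives a difference at least $\frac34(x'-x)$.

Otherwise $|J|\ge(x'-x)/4$. If windows cover at most $2/3$ of $J$, each column $y\ge3/4$ gives a difference at least $|J|$.

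If windows cover more than $2/3$ of $J$, then $J$ meets only one window, because gaps are longer than windows. Apply the first case to their intersection. The columns used there are monotone along all of $[x,x']$. At level 1, this holds because $f=0$ on $[1/2,1]^2$. At level 2, it holds because $x'<1/4$. □

### A.2 Two lemmas on Gaussian observations

For a finitely valued variable $X$, define the posterior collision probability

$$\mathrm{col}(X\mid\mathcal G)=\sum_l\mathbb P(X=l\mid\mathcal G)^2.$$

Completing the square gives

$$\mathbb E\,\mathrm{col}(X\mid\mathcal G)=\sup_Q\mathbb E\big[2Q(X)-|Q|^2\big], \tag{3}$$

where $Q$ ranges over $\mathcal G$-measurable probability vectors. Hence this quantity increases with $\mathcal G$. It changes by at most $2\delta$ when the joint law of $X$ and the data changes by $\delta$ in total variation.

**Lemma A.2.** *Let $\tau$ be a uniform permutation of $[m]$, and observe $Y\sim N(\mu_\tau,I)$. Assume that $|\mu_\tau-\mu_{\tau'}|\le1$ whenever $\tau$ and $\tau'$ differ by a transposition. Then $\mathbb E\,\mathrm{col}(\tau(y)\mid Y)\le e^4/m$ for each $y$.*

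*Proof.* Write $\tau=\tau_0\circ(y\ \xi)$, with $\tau_0$ and $\xi\in[m]$ uniform and independent. Reveal $\tau_0$, so that $\tau(y)$ is in bijection with $\xi$.

Let $\ell_\xi$ be the likelihood ratios with respect to $\mathbb P_0=N(\mu_{\tau_0},I)$, and let $\nu_\xi$ be the corresponding mean shifts. Then $|\nu_\xi|\le1$. Using $1/\sum\ell_\xi\le m^{-2}\sum\ell_\xi^{-1}$, the expected collision probability is

$$\frac1m\mathbb E_0\frac{\sum_\xi\ell_\xi^2}{\sum_\xi\ell_\xi}\le\frac1{m^3}\sum_{\xi,\xi'}\mathbb E_0\frac{\ell_\xi^2}{\ell_{\xi'}}=\frac1{m^3}\sum_{\xi,\xi'}e^{|\nu_\xi-\nu_{\xi'}|^2}\le\frac{e^4}m .\qquad\square$$

A *copy* of a random vector $\theta$ means $\theta$ plus independent standard Gaussian noise.

**Lemma A.3.** *Let $\theta$ be finitely valued, let $\mathcal D$ be side information, and let $Y$ be a copy of $\theta$. Let $\mathcal D_s$ consist of $\mathcal D$ and $s$ further copies, and set $\bar\theta_s=\mathbb E[\theta\mid\mathcal D_s]$. For some integer $0\le s\le1/\varepsilon$, replacing $Y$ by a draw from $N(\bar\theta_s,I)$ changes the law of $(\mathcal D_s,Y)$ by at most $(\varepsilon\,\mathbb E|\theta-\mathbb E\theta|^2)^{1/2}$ in total variation.*

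*Proof.* Given $\mathcal D_s$, let $\ell$ be the density of $Y$ with respect to $N(\bar\theta_s,I)$. Differentiation gives

$$\nabla\log\ell(Y)=\mathbb E[\theta\mid\mathcal D_s,Y]-\bar\theta_s.$$

The Gaussian logarithmic Sobolev inequality [Gross, 1975] states that $\mathbb E\log\ell(Y)\le\frac12\mathbb E|\nabla\log\ell(Y)|^2$. The Kullback–Leibler divergence between the two joint laws is thus at most $\frac12\mathbb E|\bar\theta_{s+1}-\bar\theta_s|^2$.

These martingale increments are orthogonal, so their expected squares sum to at most $\mathbb E|\theta-\mathbb E\theta|^2$. Choose the smallest one with $s\le 1/\varepsilon$, and apply Pinsker's inequality. □

### A.3 The prior

We define disjoint sets of positions, called *pools*. Under the prior, $\pi$ permutes each pool uniformly and independently, and it fixes all other positions. The level of an object is the level of its pool.

**Level $L$.** In each window of level $L$, take $\lfloor nh_L\rfloor$ disjoint pairs whose two positions are at distance at least $h_L/2$.

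**Level $k-1$, for $1\le k\le L$.** Set

$$d=\lceil7nw_k\rceil,\qquad m_{k-1}=\lfloor nh_{k-1}/(4d)\rfloor\asymp h_{k-1}/w_k.$$

Tile $(1/2,1]$ if $k=1$, or each window of level 1 if $k=2$, from the left by runs of $dm_{k-1}$ consecutive positions. Discard the incomplete last run. The pools are the residue classes modulo $d$ within each run.

Let $P$ be a pool of level $k\ge1$, contained in the window centered at $u_i$. Call a position *special* for $P$ if it is within $3w_k$ of some $v_{ij}$. There are at most $nw_k/a_k$ special positions. Each belongs to a pool of level $k-1$, and no pool contains two of them.

Define the array

$$\theta^P=\big(F_{x,\pi_l}/\sigma\big)_{x\in P,\ l\text{ of level }k-1},$$

whose rows are indexed by positions and whose columns are indexed by objects.

For $|t|\le h$ and $|s|\ge3w$, the ridge $g(t,s)$ does not depend on $t$. So two rows of $\theta^P$ differ only at objects occupying special positions, and there by at most $2\kappa a_k/\sigma$. Consequently, any two rows of $\mathbb E[\theta^P\mid\mathcal G]$ are at squared distance at most

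$$W_P(\mathcal G):=\Big(\frac{2\kappa a_k}\sigma\Big)^2\sum_{y\text{ special}}\mathrm{col}\big(\pi^{-1}(y)\mid\mathcal G\big).$$

If every term of this sum has expectation at most $2e^4/m_{k-1}$, then (1) gives

$$\mathbb EW_P(\mathcal G)\le C\,\frac{n\kappa^2}{\sigma^2}\,\frac{h_k^2w_k}{h_{k-1}}=C\eta. \tag{4}$$

Each entry of $\theta^P$ ranges over an interval of length $O(a_k)$. The total variation bound in Lemma A.3 is therefore

$$O\big((\#P\cdot a_k^2/\varepsilon)^{1/2}\big)=\begin{cases}o(1)&\text{if }k=L,\\ O(q^5)&\text{if }k=1,\ L=2.\end{cases} \tag{5}$$

### A.4 Propagation of the uncertainty

Fix one pool $P_k$ at each level $1\le k\le L$. We will give the statistician at most $1/\varepsilon$ copies of each $\theta^{P_k}$.

**Level 0.** Let $\mathcal G_0$ consist of $A$, these copies, and the positions of all objects outside level 0. Condition on those positions. Since $F$ is constant on $[1/2,1]^2$, the pools of level 0, together with their informative observations, are independent.

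By Lemma A.1, a transposition inside one such pool moves the mean of the normalized data by a squared distance at most

$$Cn\kappa^2\varepsilon^2/\sigma^2+O(\#P_1\cdot a_1^2/\varepsilon)=C\eta+o(1).$$

For small $\eta$, Lemma A.2 applies. By (4), $W_{P_1}(\mathcal G_0)$ has conditional mean at most $C\eta\le1/8$. It is a sum of conditionally independent nonnegative terms of size $O(a_1^2)$, so its conditional variance is $O(a_1^2)$.

For any $\mathcal G\subset\mathcal G_0$, Jensen's inequality gives $W_{P_1}(\mathcal G)\le\mathbb E[W_{P_1}(\mathcal G_0)\mid\mathcal G]$. It follows that

$$\mathbb EW_{P_1}(\mathcal G)\le C\eta,\qquad \mathbb P\big(W_{P_1}(\mathcal G)>\tfrac14\big)\le8\,\mathbb E\big(W_{P_1}(\mathcal G_0)-\tfrac18\big)_+=O(a_1). \tag{6}$$

**Level 1, when $L=2$.** Let $\mathcal G_1$ consist of $A$, the copies of $\theta^{P_2}$, and the positions of the objects of level 2. Split this information into three parts.

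- $Y$ contains the entries of $A/\sigma$ between $P_1$ and level 0.
- $Y'$ contains the entries of $A/\sigma$ between $P_1$ and the objects located in $[0,1/8]$. It also contains the columns indexed by $P_1$ in the copies of $\theta^{P_2}$.
- $\mathcal D$ contains everything else.

In $Y$ and $Y'$, index the objects of $P_1$ by their true positions. Do the same for the objects in $[0,1/8]$, whose positions are known. Then $Y$ is a copy of $\theta^{P_1}$, and $Y'$ is an independent Gaussian array with deterministic mean.

The rows of $F$ indexed by $P_1$ agree on all remaining columns. Hence $(Y,Y',\mathcal D)$ is independent of $\pi|_{P_1}$. The statistician sees $\mathcal D$ and the rows of $(Y,Y')$ shuffled by $\pi|_{P_1}$.

If $|s|\le2h_1$ and $|t|\ge\sqrt{2a_2h_1}$, a ridge of level 2 equals $a_2\chi(t/a_2)\,\mathrm{sign}(t)$, which does not depend on $s$. So two rows of $\mathbb EY'$ are at squared distance at most

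$$C\frac{n\kappa^2}{\sigma^2}\,a_2^2N_2\sqrt{a_2h_1}+O(a_2^2/\varepsilon)\le C\eta+o(1)\le\tfrac14 ,$$

where we used $a_2^2N_2\sqrt{a_2h_1}\le q^{44}=\varepsilon^2$.

Apply Lemma A.3 to $Y$, and reveal the further copies. In the modified model, Lemma A.2 applies conditionally on $\mathcal D_s$ whenever $W_{P_1}(\mathcal D_s)\le1/4$. Since $\mathcal D_s\subset\mathcal G_0$, relations (3), (5) and (6) give, for $y\in P_1$,

$$\mathbb E\,\mathrm{col}\big(\pi^{-1}(y)\mid\mathcal G_1\big)\le\frac{e^4}{m_1}+O(a_1)+O(q^5)\le\frac{2e^4}{m_1}.$$

The last step uses $m_1\asymp q^{-4}$. As $P_1$ was arbitrary, (4) yields

$$\mathbb EW_{P_2}(\mathcal G)\le C\eta\qquad\text{for all }\mathcal G\subset\mathcal G_1. \tag{7}$$

**Level $L$.** Let $Y$ contain the entries of $A/\sigma$ between the pair $P_L$ and level $L-1$, with rows indexed by position. Let $\mathcal D$ be the rest of $A$. Again, $(Y,\mathcal D)$ is independent of the order of the pair.

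Apply Lemma A.3. In the modified model, the two orders give Gaussian laws whose means are at squared distance at most $2W_{P_L}(\mathcal D_s)$. Use (5), together with (6) if $L=1$ or (7) if $L=2$. For small $\eta$, every test of the order then errs with probability at least

$$\tfrac12-C\sqrt\eta-o(1)\ge\tfrac14.$$

### A.5 Conclusion

Given $\hat\pi$, test the order of each pair by comparing the folded ranks $\hat\pi_i\wedge(n+1-\hat\pi_i)$. Folding is 1-Lipschitz and invariant under reversal, and the pairs lie in the left half. Hence a wrong test forces an error of at least $h_L/4$ on one object of the pair, against both $\pi$ and its reverse.

Let $X\in[0,1]$ be the fraction of wrongly ordered pairs. Then $\mathbb EX^{1/p}\ge\mathbb EX\ge1/4$, so

$$\mathbb EL_p\ge c\,h_L(N_Lh_L)^{1/p}.$$

This extends to $p=\infty$ by taking the limit. The right-hand side has order $\varepsilon^{12/13+6/(13p)}$ for $L=1$, and $\varepsilon^{10/11+8/(11p)}$ for $L=2$. This proves the theorem for $p\ge6$.

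For $p\le6$, keep $F^{(1)}$, but independently swap at least $n/5$ disjoint pairs at distance $\lfloor n\varepsilon\rfloor/n$ in the left half. One swap moves the mean of $A/\sigma$ by a squared distance at most $C\eta$. Each test therefore errs with probability at least $1/4$, and the same argument gives $\mathbb EL_p\ge c\varepsilon$. □

## B Proof of Theorem 2.2

We write $a\lesssim b$ if $a\le\Lambda^Cb$ for a numerical constant $C$. For large $n$, this absorbs constants depending on $(\alpha,\beta,\sigma)$. Set $\varepsilon_0=\varepsilon/\Lambda$.

In the analysis, columns are indexed by their true positions. For $x\in[0,1]$, let $F_x$ interpolate the rows linearly, with row $i$ placed at $i/n$ and a constant extension to $[0,1/n]$. The map $x\mapsto F_x$ is $\beta$-Lipschitz.

For a family of vectors $X=(X_j)_{j\in S}$, let $s_1(X)\ge s_2(X)\ge\dots$ be its singular values, with the unnormalized norm on $\mathbb R^S$.

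### B.1 A high-probability event

**Lemma B.1.** *With probability at least $1-n^{-2}$, the following properties hold throughout the algorithm, for both orientations of $\pi$.*

1. *In each group $V$, the $k$-th smallest position is within $\varepsilon_0$ of $k/\#V$.*
2. *For each group $V$, we have $\|(F_{x_i}-F_{x_j})1_V\|\ge\Lambda^{-1/2}|x_i-x_j|$ whenever $|x_i-x_j|\ge\varepsilon$.*
3. *Along each computed singular vector and each $w\in\mathcal W_s$, the noise of every row still fresh at that time is at most $\varepsilon$ in absolute value.*
4. *For every $S\subset U_s$, the noise rows indexed by $S$, projected onto $\mathbb R^N$ or onto $\mathrm{span}(e_B)$, have operator norm at most $\varepsilon_0\sqrt{d+\#S}$. Here $d$ is the dimension of that subspace.*

*Proof.* The Hoeffding and Chernoff bounds hold for sampling without replacement [Hoeffding, 1963]. In property 1, they give deviations $O(\sqrt{T\log(n)/n})$, which are smaller than $\varepsilon_0$.

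In property 2, the sum of squared differences over $V$ has terms in $[0,1]$ and mean at least $\alpha^2\Lambda^4/(2T)$. It exceeds half its mean except with probability $\exp(-\alpha^2\Lambda^4/(16T))$. The norm is then at least $\alpha|x_i-x_j|/(2\sqrt T)$, which suffices.

In property 3, there are polynomially many directions. Each is independent of the noise against which it is tested, and the variance proxy is at most $\sigma^2/n$.

In property 4, the subspace is independent of the noise on $U_s\times V$. Take $1/4$-nets of the two unit spheres, and a union bound over the at most $n^k$ sets $S$ of each size $k$. This gives the bound $C\sigma\sqrt{(d+\#S)\log(n)/n}$. □

From now on we work on this event. By property 1, consecutive members of a group are at most $3\varepsilon_0$ apart. Also, every subinterval of $[0,1]$ of length $\ell\ge\varepsilon$ contains at least $n\ell/(4T)$ members of each group.

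Within each pass, we will construct exceptional sets $Z_t$ such that, before the refinement at scale $t$,

$$\text{each fresh } i \text{ has } |\hat x_i-x_i|\le t,\ \text{ or the segment from } \hat x_i \text{ to } x_i \text{ lies in } Z_t. \tag{8}$$

Call $z$ *clean* if $[z-2\Lambda t,z+2\Lambda t]$ avoids $Z_t$. In that case, every fresh object whose true or estimated position lies in this interval has error at most $t$. Moreover, each far column truly lies beyond $z\pm(\Lambda-1)t$, on its assigned side.

For a clean $z$, the curve $\theta_x=(\langle e_B,F_x\rangle)_B$ is therefore coordinatewise nondecreasing on

$$J_z=[z-7t,z+7t]\cap[0,1].$$

It is also $\beta$-Lipschitz. For objects that are fresh or in $U$, and located in $J_z$, the relation $i\prec j$ thus implies $x_i<x_j$.

### B.2 Error of the distance estimator

**Lemma B.2.** *Let $z$ be clean, and let $i,j$ be fresh or in $U$, with positions in $J_z$. Then*

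$$\big|\widehat D_{ij}-\|(F_{x_i}-F_{x_j})1_N\|\big|\le h/2.$$

*In Section 4.2, the same bound holds for all positions.*

*Proof.* Take $t=1$ for Section 4.2. Let $X=(F_{x_j}1_N)_{j\in S}$ and $k=\Lambda^9$. We have $\#S\le21tn$ and $\#N\le3\Lambda tn$, so the noise has operator norm at most $\varepsilon\sqrt{tn}$.

The positions in $S$ span a length at most $20t$. Cutting this range into $k$ pieces gives $s_{k+1}(X)\le100\beta\sqrt{tn}\,t/k$. By Weyl's inequality and $\varepsilon\le t/\Lambda^{10}$,

$$s_1(X(I-\Pi))\le s_{k+1}(X)+2\varepsilon\sqrt{tn}\le(100\beta+2)\sqrt{tn}\,t/\Lambda^9 .$$

For $x\in J_z$, at least $nt/(4T\Lambda^6)$ members of $S$ lie within $t/\Lambda^6$ of $x$. Averaging their rows gives

$$\|(I-\Pi)(F_x1_N)\|\le\beta t/\Lambda^6+(200\beta+4)\sqrt T\,t/\Lambda^6\le t/\Lambda^5 .$$

The projected noise of row $i$ or $j$ has norm at most $\varepsilon\sqrt k\le t/\Lambda^5$. The total error is at most $4t/\Lambda^5\le h/2$. □

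**Lemma B.3.** *After possibly reversing $\pi$, the locator $\hat x^0$ has error at most $1/16$.*

*Proof.* By Lemmas B.1 and B.2, if $b\ge h$ and $\widehat D_{ij}\le b$, then $|x_i-x_j|\le2\sqrt\Lambda\,b$. Thus edges have length at most $\Lambda h$, and consecutive members of $U$ are joined.

The set deleted in $\Gamma_i$ contains every member within $\Lambda h$ of $x_i$, and no member farther than $1/\Lambda$. The largest component therefore has relative size within $2/\Lambda$ of $x_i\vee(1-x_i)$. It follows that $x_e\le6/\Lambda$, after a possible reversal.

If $\widehat D_{ie}\le\Lambda^{-3/4}$, then $x_i\le6/\Lambda+2\Lambda^{-1/4}$. Otherwise $x_i>x_e+1/\Lambda$, and the component of $e$ has relative size within $2/\Lambda$ of $x_i$. □

We fix this orientation, so (8) holds with $Z_{1/16}=\emptyset$.

### B.3 Power of the comparisons

For an interval $I=[u,u+h]$, write $I^+=[u-2h,u+3h]$.

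**Lemma B.4.** *Let $z$ be clean and let $I^+\subset J_z$. If*

$$w\cdot(\theta_{u+3h}-\theta_{u-2h})\le5\varepsilon\qquad\text{for all }w\in\mathcal W_{K+1}, \tag{9}$$

*then $|\theta_{u+2h}-\theta_{u-h}|\le\Lambda^4\varepsilon$.*

*Proof.* Set $x=u-2h$. Choose $i_s\in U_s$ within $3\varepsilon_0$ of $x$, and let $S_s=S_s(i_s)$. All members of $S_s$ have error at most $t$.

Both $\#S_s$ and the number $M\le2/t_*$ of blocks are at most $m:=\Lambda tn$. Let $X_s$ be the centered family $(\theta_{x_j})_{j\in S_s}$. It differs from the centered observations by at most $\varepsilon\sqrt m$ in operator norm.

Define the increasing sequence of pseudometrics

$$d_s(y,y')=\frac{|y-y'|}t\vee\max_{w\in\mathcal W_{s-1}}\frac{|w\cdot(\theta_y-\theta_{y'})|}\varepsilon .$$

The empirical version used to define $S_s$ differs from $d_s$ by at most 2. Also, $d_s(y,y')\le1$ when $|y-y'|\le3\varepsilon_0$.

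If $j\in S_{s+1}$, then $d_{s+1}(x,x_j)\le r_{s+1}+3$. The member $j'$ of $U_s$ with the same rank lies within $2\varepsilon_0$ of $j$. Its empirical distance to $i_s$ is at most $r_{s+1}+7\le r_s$, so $j'\in S_s$. The map $j\mapsto j'$ is injective.

Let $\Pi$ project onto the top $k$ principal directions computed from $S_s$. Passing to a subset and recentering can only decrease sums of squares. The injection and Weyl's inequality thus give

$$s_1(X_{s+1}(I-\Pi))\le s_1(X_s(I-\Pi))+\varepsilon\sqrt m\le s_{k+1}(X_s)+3\varepsilon\sqrt m .$$

Each of these $k$ directions $v$ has its positive and negative parts in $\mathcal W_s$. Hence $|v\cdot(\theta_{x_j}-\theta_x)|\le2(r_1+3)\varepsilon$ for $j\in S_{s+1}$. So $X_{s+1}\Pi$ has Frobenius norm at most $CK\varepsilon\sqrt{mk}$, and

$$s_{\lfloor k/2\rfloor+1}(X_{s+1})\le s_{k+1}(X_s)+CK\varepsilon\sqrt m .$$

Start from $s_{M+1}(X_1)=0$. Since $M<2^K$, iterating gives

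$$s_1(X_{K+1})\le CK^2\varepsilon\sqrt m\le\Lambda\varepsilon\sqrt m.$$

By (9) and monotonicity, $S_{K+1}$ contains all members of $U_{K+1}$ located in $I^+$. Each outer fifth of $I^+$ contains at least $nh/(4T)$ of them. The means of $\theta$ over these two fifths therefore differ by at most

$$2\Lambda\varepsilon\sqrt{4Tm/(nh)}\le\Lambda^4\varepsilon.$$

This difference dominates $\theta_{u+2h}-\theta_{u-h}\ge0$ coordinatewise. □

### B.4 Error of one refinement

An interval $I=[u,u+h]$, with $u\in h\mathbb Z$, is *hard at scale $t$* if some clean center $z$ satisfies $I^+\subset J_z$, condition (9), and

$$\|(F_{u+h}-F_u)1_{V\setminus N}\|\ge h/\Lambda . \tag{10}$$

Let $Z_{t/2}$ be the $3\Lambda t$-neighborhood of the union of $Z_t$ and these hard intervals.

**Lemma B.5.** *If (8) holds at scale $t$, then the refined locator satisfies (8) at scale $t/2$.*

*Proof.* Fix a fresh object $i$ and its center $z$. Suppose first that $z$ is not clean, or that a hard interval meets $J_z$. Then $[\hat x_i-t,\hat x_i+t]\subset Z_{t/2}$, and clipping preserves the second alternative of (8).

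Assume now that neither happens. We claim that, for $b\ge h$ and $j,j'\in U\cup\{i\}$ with $x_j<x_{j'}$ in $J_z$,

$$\widehat D_{jj'}\le b\ \text{ and }\ j\not\prec j'\quad\Longrightarrow\quad x_{j'}-x_j\le\Lambda b. \tag{11}$$

Suppose that $\ell=x_{j'}-x_j>\Lambda b$. The row difference has norm at least $\ell/\sqrt\Lambda$ on $V$, and at most $2\ell/\Lambda$ on $N$. Trim between $2h$ and $3h$ from each end of $[x_j,x_{j'}]$, so that the new endpoints lie in $h\mathbb Z$. The remaining difference on $V\setminus N$ has norm at least

$$\ell\big(\Lambda^{-1/2}-(2+6\beta)/\Lambda\big)\ge\ell/\Lambda.$$

By the triangle inequality, some grid interval $I$ with $I^+\subset[x_j,x_{j'}]$ satisfies (10). It is not hard, so (9) fails. Monotonicity and Lemma B.1 then give $j\prec j'$. This proves (11).

By symmetry, take $z\ge1/2$. By (11), edges have length at most $\Lambda h$. Every member of $U$ in $[x_i,x_i+\Lambda h]$ is deleted, and all seeds lie to the left of $x_i$. Hence no object to the right of $x_i$ is counted.

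Conversely, (11) shows that no member to the left of $x_i-\Lambda^3h$ is deleted. Consecutive members of $U$ in $[z-5t,x_i-\Lambda^3h)$ are joined, and all members to the left of $z-4t$ are seeds. Hence every member to the left of $x_i-\Lambda^3h$ is counted.

The error is at most $\Lambda^3h+3\varepsilon_0\le t/2$, and clipping cannot increase it. □

### B.5 Counting the hard intervals

A dyadic cell $\mathsf C$ of length $\delta$ is *faithful* for $\tilde x$ if every fresh object with $\tilde x_l\in\mathsf C$ has true position within $3\delta$ of $\mathsf C$.

Starting from $[0,1]$, split a cell whenever it is longer than $t_*$ and both halves are faithful. The resulting cells are the *leaves*, and all of them are faithful. Let $n_\delta$ be the number of leaves of length $\delta$, and set

$$Q=1\vee\max_\delta\delta^3n_\delta/\varepsilon^2 .$$

Let $H(t)$ be the number of hard intervals at scale $t$, in the pass that uses $\tilde x$.

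**Lemma B.6.** *We have $H(t)\lesssim Q\varepsilon^6/t^7$. If $n_\delta\lesssim\varepsilon^6/\delta^7$ for all $\delta$, then also $H(t)\lesssim\varepsilon^{18}/t^{20}$, and $H(t)=0$ unless $t\lesssim\varepsilon^{10/11}$.*

*Proof.* Fix a hard interval $I=[u,u+h]$ and an associated center. Define a smoothed row difference by

$$\Delta(l)=\frac1h\Big|\int_{u+h}^{u+2h}F_x(l)\,dx-\int_{u-h}^{u}F_x(l)\,dx\Big| .$$

∘ *Regularity of $\Delta$.* We have $\|\Delta\|\le3\beta h$. Since the rows are unimodal with values in $[0,1]$, its total variation satisfies $\mathrm{TV}(\Delta)\le4$.

Let $\nabla$ denote the difference between consecutive columns. Because $F$ is symmetric,

$$\int_0^1(\nabla F_x(l))^2dx\le2\beta^2/n^2\qquad\text{for every } l. \tag{12}$$

The Cauchy–Schwarz inequality then gives

$$(\nabla\Delta(l))^2\le\frac3h\int_{u-h}^{u+2h}(\nabla F_x(l))^2dx\le\frac{6\beta^2}{hn^2}. \tag{13}$$

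In particular, $\mathrm{TV}(\Delta^3)\le6n\|\Delta\|^2\max_l|\nabla\Delta(l)|\lesssim t^{3/2}$.

∘ *Loss due to averaging.* On far columns, monotonicity gives

$$|F_{u+h}-F_u|\le\Delta\le|F_{u+2h}-F_{u-h}|.$$

For a leaf $\mathsf C$, let $B_{\mathsf C}$ be the set of far columns with $\tilde x_l\in\mathsf C$. It is a union of blocks. It is contained in the set $\mathsf C^+$ of positions within $3\delta$ of $\mathsf C$.

By (10), there is a length $\delta$ such that $\sum_{\mathsf C}\|\Delta1_{B_{\mathsf C}}\|^2\gtrsim t^2$. Here and below, sums run over the leaves of that length. Lemma B.4, Cauchy–Schwarz and $\|1_{B_{\mathsf C}}\|^2\le8\delta$ give

$$\sum_{\mathsf C}\langle\Delta,1_{B_{\mathsf C}}\rangle^2\lesssim\delta\varepsilon^2.$$

We also have $\|\Delta1_{B_{\mathsf C}}\|^2\le\langle\Delta,1_{B_{\mathsf C}}\rangle\max_{\mathsf C^+}\Delta$. Another application of Cauchy–Schwarz yields

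$$t^4\lesssim\varepsilon^2\delta\sum_{\mathsf C}\big(\max_{\mathsf C^+}\Delta\big)^2. \tag{14}$$

∘ *Bounds on the peaks.* Write $\max_{\mathsf C^+}\Delta=\min_{\mathsf C^+}\Delta+o_{\mathsf C}$. The sets $\mathsf C^+$ have bounded overlap, so the squared minima sum to $\lesssim t^2/\delta$. For the same reason,

$$\sum o_{\mathsf C}\lesssim\mathrm{TV}(\Delta)\lesssim1,\qquad\sum o_{\mathsf C}^3\lesssim\mathrm{TV}(\Delta^3)\lesssim t^{3/2}.$$

Hölder's inequality gives both $\sum o_{\mathsf C}^2\lesssim t^{3/4}$ and $\sum o_{\mathsf C}^2\lesssim t\,n_\delta^{1/3}$.

For a third bound, define

$$e_{I,\delta}=n\sum_{l\in\bigcup\mathsf C^+,\ l<n}\ \int_{u-h}^{u+2h}(\nabla F_x(l))^2dx .$$

The variation of $\Delta^2$ on $\mathsf C^+$ is at least $o_{\mathsf C}^2$. So (13) and Cauchy–Schwarz give

$$\sum o_{\mathsf C}^2\lesssim\|\Delta\|\sqrt{e_{I,\delta}/h}\lesssim\sqrt{t\,e_{I,\delta}}.$$

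Substituting into (14), every hard interval has a length $\delta$ such that

$$t^4\lesssim\varepsilon^2t^2+\varepsilon^2\delta\,\min\Big\{t^{3/4},\ t\,n_\delta^{1/3},\ \sqrt{t\,e_{I,\delta}}\Big\}. \tag{15}$$

∘ *Counting.* If the first term of (15) dominates for some hard interval, then $t\lesssim\varepsilon$. All claims then follow from $H(t)\le1/h$. We may therefore drop that term.

By (12), $\sum_Ie_{I,\delta}\lesssim\delta n_\delta$. The third bound in (15) requires $e_{I,\delta}\gtrsim t^7/(\varepsilon^4\delta^2)$. Hence the number of hard intervals associated with $\delta$ is

$$\lesssim\varepsilon^4\delta^3n_\delta/t^7. \tag{16}$$

Summing over the dyadic lengths $\delta$ proves the first claim.

Now assume $n_\delta\lesssim\varepsilon^6/\delta^7$. The first bound in (15) requires $\delta\gtrsim t^{13/4}/\varepsilon^2$. Therefore (16) is

$$\lesssim\varepsilon^{10}/(\delta^4t^7)\lesssim\varepsilon^{18}/t^{20}.$$

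The second bound in (15) requires

$$t^3\lesssim\varepsilon^4\delta^{-4/3}\lesssim\varepsilon^{20/3}t^{-13/3},$$

which means $t\lesssim\varepsilon^{10/11}$. □

### B.6 Conclusion

The set $Z_t$ lies in the union, over scales $t'>t$, of the $6\Lambda t'$-neighborhoods of the hard intervals at scale $t'$. The refinements from scale $t$ onward move an estimate by at most $2t$.

Consider an object whose error at the end of a pass exceeds $3t$. By (8), its true position lies in $Z_t$, and its final estimate lies within $2t$ of $Z_t$. Consequently, the following two quantities are both

$$\lesssim\sum_{t'>t}t'H(t'): \tag{17}$$

- the fraction of objects that are fresh and have final error larger than $3t$;
- the total length of the unfaithful cells of length $t$.

A leaf longer than $t_*$ has an unfaithful half, and there are at most $1/\delta$ leaves of length $\delta$. By Lemma B.6 and $t_*\lesssim\varepsilon$, the output of the pass satisfies

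$$n_\delta^{\rm new}\lesssim\min\{Q\varepsilon^6/\delta^7,\ 1/\delta\}\le Q^{1/3}\varepsilon^2/\delta^3 .$$

Thus $Q^{\rm new}\le\Lambda^CQ^{1/3}$, with the same numerical constant $C$ in every pass.

Initially $Q\le n$, so $Q\lesssim1$ after $\lceil\log\log n\rceil$ passes. The next pass gives $n_\delta\lesssim\varepsilon^6/\delta^7$. All conclusions of Lemma B.6 therefore apply in the last pass.

By (17), the fraction of objects that are fresh and have error larger than $3t$ is

$$\lesssim\min\{\varepsilon^6/t^6,\ \varepsilon^{18}/t^{19}\},$$

and it is zero unless $t\lesssim\varepsilon^{10/11}$. Sum over the dyadic scales. Up to powers of $\Lambda$, the largest contribution comes from $t=\varepsilon$, $t=\varepsilon^{12/13}$ or $t=\varepsilon^{10/11}$. Uniformly in $p\in[1,\infty]$, we obtain

$$\Big(\frac1n\sum_{i\text{ fresh}}|\hat x_i-x_i|^p\Big)^{1/p}\lesssim\max\Big\{\varepsilon,\ \varepsilon^{\frac{12}{13}+\frac6{13p}},\ \varepsilon^{\frac{10}{11}+\frac8{11p}}\Big\}=\varepsilon^{2\rho(p)} .$$

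Each run has maximum error at most $3/16$ in its own orientation. The last third of the groups contains objects within $o(1)$ of the endpoints. Hence line 3 of Algorithm 1 aligns the two orientations, and the bound extends to all objects.

Finally, sorting minimizes the $\ell_p$ distance between $\hat\pi/n$ and $\hat x$ over all permutations. By the triangle inequality, it at most doubles the error. Since $\varepsilon=\Lambda^2/\sqrt n$, Theorem 2.2 follows. □
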